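# Non-stationary Correlated Multiarmed Bandit Problem: Optimal Regret and the Role of Roughness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a multiarmed bandit (MAB) problem with $N\le\infty$ arms embedded in space and sampling variance $\sigma_s^2$. The mean rewards form a Gaussian field of variance $\sigma_0^2$ that decorrelates over $1/\varepsilon$ rounds. For the exponential kernel, and for every Matérn kernel of smoothness $\nu<1$, we show that the optimal regret per round under slow drift has exact order

$$\sigma_s\sqrt{\varepsilon}\,\log\min\{N,\ \sigma_0^2/(\sigma_s^2\varepsilon)\}$$

in every dimension. For $1<\nu<2$ and a continuum of arms on the torus, the optimal regret is polynomially larger, and we determine its exponent in dimension two and higher. Rough reward surfaces are therefore easier to track than differentiable ones.

## 1. Introduction

In a MAB problem, an agent repeatedly selects one of several arms and sees a noisy reward from that arm only. When the mean rewards are fixed, knowledge accumulates and the regret per round tends to zero [1]. In search, surveillance and foraging, the arms are locations in a resource field that keeps changing. Knowledge then decays, and the agent pays a permanent price per round to renew it. In this paper we determine that price.

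Reverdy et al. [2] modeled spatial search by a *spatially-embedded* MAB problem, with a Gaussian prior and an exponential correlation kernel. Srivastava et al. [3] analyzed how the accuracy, confidence and correlation scale of the prior affect the upper credible limit (UCL) algorithm, and found that correlation shortens exploration. The first open direction they list is a time-varying environment with known autocorrelation scale. That is the problem treated here.

For a fixed Gaussian reward surface, Srinivas et al. [4] bounded regret through the information gain. Cumulative regret of order $\sqrt T$, up to logarithms, was obtained by Scarlett [5] and Iwazaki [6] for smooth surfaces, and by Wang et al. [7] for Brownian motion.

For changing rewards, Slivkins and Upfal [8] studied the steady-state regret of independent arms that follow random walks. Krishnamurthy and Gopalan [9] studied two slowly varying arms with noisy rewards. Bogunovic et al. [10] introduced the space-time model used below. For smooth kernels they proved a lower bound of order $\varepsilon$ per round. Their upper bound is $\tilde O(\varepsilon^{1/6})$ for the squared exponential kernel, and it worsens as the kernel becomes less smooth. The squared exponential bound was improved to $\tilde O(\varepsilon^{1/5})$ by Imamura et al. [11] and to $\tilde O(\varepsilon^{1/4})$ by Mandl and Kekkonen [12]. We know of no sharp rate for the exponential kernel.

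We make two contributions.

First, we find the exact order of the optimal regret for rough surfaces, uniformly in the number of arms (Theorem 7). The lower bound holds for every policy. The upper bound is attained by a new algorithm that uses neither the prior mean nor the spatial correlation scale.

Second, we show that there is a transition at differentiability (Theorem 9). For $1<\nu<2$ and dimension at least two, the exponent of $\varepsilon$ drops from $1/2$ to $\nu/(4\nu-2)$. This is opposite to the trend of the information-gain bounds.

Several ingredients have precedents. Revisiting an arm after a delay that depends on its gap appears in [8, 9]. Hierarchical partitions are standard [13], and our choice of confidence levels follows the idea of [14]. Near-optimal points of Brownian motion were counted in [15]; see [16] for the local structure of fractional Brownian motion at its maximum. Lemma 3 adapts the one-parameter averaging argument of Wegner [17].

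Section 2 sets up the problem and studies the near-optimal arms. Sections 3 and 4 treat rough and differentiable surfaces, respectively, and Section 5 concludes. The two theorems are proved in the appendices.

## 2. Non-stationary MAB Problem and Near-Optimal Arms

### 2.1 The non-stationary MAB problem

Fix $\nu\in(0,1)\cup(1,2)$. Let $D$ be the cube $[0,1]^d$ or the unit torus. Let $g$ be a centered stationary Gaussian field with unit variance, defined on $\mathbb R^d$ or on the torus, respectively. We assume that its spectral density, or its sequence of spectral weights, lies between two positive multiples of $(1+|\omega|)^{-2\nu-d}$. This covers the Matérn kernels. The exponential kernel $e^{-|x-z|/\ell}$ has $\nu=1/2$.

The set of arms $\mathcal X$ is either the regular grid of $N=2^{Kd}$ centers of dyadic cubes, with $K\ge4$, or all of $D$, in which case $K=N=\infty$. When $\nu>1$, we consider only the torus with $\mathcal X=D$.

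The mean reward surface at time $t$ is

$$f_t=\mu_0+\sigma_0X_t,\qquad X_{t+1}=\rho X_t+\sqrt\varepsilon\,g_{t+1},\qquad \rho=\sqrt{1-\varepsilon}.$$

Here the $g_t$ are independent copies of $g$, the process $(X_t)_{t\in\mathbb Z}$ is stationary, and $\mu_0$ has bounded first and second derivatives.

At each time $t\ge1$ the agent selects $x_t\in\mathcal X$, using past rewards and possibly independent randomness. It observes $f_t(x_t)$ plus independent $\mathcal N(0,\sigma_s^2)$ noise. The gap and the expected regret are

$$\Delta_t(x)=\max_{\mathcal X}f_t-f_t(x),\qquad R_t=\mathbb E[\Delta_t(x_t)].$$

We assume $\sigma_s\ge\sigma_0$ and set

$$\sigma=\sigma_s/\sigma_0,\qquad \gamma=\sigma^2\varepsilon,\qquad L=\log(1/\gamma),\qquad \Lambda=\min\{K,L\},\qquad \theta=\min\{\nu,1\}.$$

Except in the theorem statements, rewards are measured in units of $\sigma_0$, so that $\sigma_0=1$. Positive constants $c,C$ may change from line to line. They depend only on $d$, the law of $g$ and the derivative bounds on $\mu_0/\sigma_0$. In particular they do not depend on $N,\sigma,\varepsilon$ or the horizon. Throughout, $\gamma$ is below a small constant of this kind.

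### 2.2 Geometry of the near-optimal arms

In this subsection $f=\mu_0+X$ is the surface at one time. A *level-$j$ cell* is a closed dyadic cube in $D$ of side $r_j=2^{-j}$. Its natural reward scale is $u_j=2^{-j\nu}$. For a cell $Q$, let $aQ$ be the concentric cube with $a$ times the side, read modulo one on the torus.

Write $M_U=\sup_{U\cap\mathcal X}f$, with $\sup\emptyset=-\infty$, and $M=M_D$. A level-$j$ cell $Q$ is *$\lambda$-high* if $M_Q\ge M-\lambda u_j$. A pair of cells is $\lambda$-high if both cells are.

The *separation* of an ordered pair of level-$j$ cells is the least integer $m\ge0$ such that their centers are within sup-distance $2^mr_j$. Let $\mathcal P_{j,m}$, $0\le m\le j$, be the set of pairs with separation $m$. Note that $(Q,Q)\in\mathcal P_{j,0}$. Let $Z_j(\lambda)$ count the $\lambda$-high level-$j$ cells, and let $Z_{j,m}(\lambda)$ count the $\lambda$-high pairs in $\mathcal P_{j,m}$.

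We write $\|h\|$ for the Cameron–Martin norm of $g$, and $\langle h,X\rangle$ for the centered Gaussian linear functional of $X$ whose covariance with $X(x)$ is $h(x)$.

**Lemma 1** (***Gaussian facts***).

(i) For $F\ge0$ and $\|h\|<\infty$,
$$\mathbb E F(f+h)=\mathbb E\big[F(f)e^{\langle h,X\rangle-\|h\|^2/2}\big].$$

(ii) For each level-$j$ cell $Q$ there is a smooth $[0,1]$-valued function $\psi_Q$, equal to $1$ on $3Q$ and to $0$ outside $5Q$. For $j\ge4$ there is another, $\varphi_Q$, equal to $1$ on $5Q\setminus3Q$ and to $0$ on $Q$ and outside $7Q$. They satisfy $\|u_j\psi_Q\|,\|u_j\varphi_Q\|\le C$.

(iii) For $i\ge0$ we have $f_{t+i}=\rho^i(f_t+V_i)$, with $(V_i)$ independent of $f_t$. The same representation holds for $f_{t-i}$. If $\varepsilon\tau\le\delta^2\le C$ and $U$ is a cube of side at most $5r_l$, then
$$A=\max_{i\le\tau}\frac{\operatorname{osc}_UV_i}{\delta r_l^\theta}\qquad\text{satisfies}\qquad \mathbb Ee^{cA^2}\le2.$$

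*Proof.* Statement (i) is the Cameron–Martin formula [18].

For (ii), the norm is equivalent to the Sobolev norm of order $\nu+d/2$. That norm is bounded on $r^\nu\psi(\cdot/r)$, $r\le1$, for any fixed smooth compactly supported $\psi$. The finitely many levels that wrap around the torus only affect $C$.

For (iii), take $V_i=(\rho^{-i}-1)\mu_0+\sqrt\varepsilon\sum_{n=1}^i\rho^{-n}g_{t+n}$. The first term has oscillation at most $C\delta^2r_l$ on $U$. The second is a martingale whose value at time $\tau$ is distributed as $g$ times a number at most $C\delta$. Since $\operatorname{Var}(g(x)-g(z))\le C|x-z|^{2\theta}$, Dudley's bound and Gaussian concentration [18] show that $r_l^{-\theta}\operatorname{osc}_Ug$ is uniformly sub-Gaussian. Doob's inequality gives the claim. The backward version follows from reversibility. ∎

We put $\xi_Q=\langle u_j\psi_Q,X\rangle$ and $\xi'_Q=\langle u_j\varphi_Q,X\rangle$.

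**Lemma 2** (***Number of high cells***). Let $B$ be a level-$k$ cell meeting $\mathcal X$, and let $W_B=e^{-(M-M_B)/u_k}$. For $j\ge k$, let $Z_j^B(\lambda)$ count the level-$j$ cells $Q\subset B$ with $M_Q\ge M_B-\lambda u_j$. For integers $p\ge1$ and all $\lambda\ge1$,

$$\mathbb E[W_BZ_j^B(\lambda)^p]\le C_p\lambda^{pd/\nu}\,\mathbb EW_B .$$

Consequently $\mathbb EZ_j(\lambda)^p\le C_p\lambda^{pd/\nu}$, and $\sum_B\mathbb EW_B\le C$ at every level.

*Proof.* Write $Z=Z_j^B$ and $W=W_B$. For level-$j$ cells $Q\subset B$, define

$$F_Q(f)=W\,Z(1)^{p-1}\,\mathbf 1\{M_{B\cap5Q}>M_{B\setminus5Q}\},\qquad \Phi(a)=\sum_Q\mathbb EF_Q(f+au_j\psi_Q).$$

Lemma 1(i), (ii) and the Cauchy–Schwarz inequality give $\Phi(1/2)^2\le C\,\Phi(0)\Phi(1)$. The shifts change $W$ by a bounded factor, and we estimate the three terms as follows.

- If $Q$ is counted by $Z(1/3)$, its indicator equals one after the shift with $a=1/2$. The shifted $Z(1)$ is at least the original $Z(1/3)$. Hence $\Phi(1/2)\ge c\,\mathbb E[WZ(1/3)^p]$.
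- Without a shift, at most $6^d$ indicators equal one. Hence $\Phi(0)\le C\,\mathbb E[WZ(1)^{p-1}]$.
- If the indicator equals one after the shift with $a=1$, then $5Q$ meets a cell counted by the original $Z(1)$. The shifted $Z(1)$ is at most the original $Z(2)$. Hence $\Phi(1)\le C\,\mathbb E[WZ(2)^p]$.

Let $z_j(\lambda)=\mathbb E[WZ_j^B(\lambda)^p]/\mathbb EW$. By Jensen's inequality, these bounds give

$$z_j(1/3)\le Cz_j(2)^{1-1/(2p)}.$$

Passing to ancestors of cells shows that

$$Z_j^B(\lambda)\le2^{id}Z^B_{\max\{j-i,k\}}(1/3)\qquad\text{whenever }\lambda2^{-i\nu}\le1/3.\tag{1}$$

Thus, for a fixed $i$, we have $z_j(1/3)\le C_p\,z_{\max\{j-i,k\}}(1/3)^{1-1/(2p)}$. Since $z_k=1$ and the exponent is less than one, $z_j(1/3)$ is bounded uniformly in $j$. A second use of (1) gives the first claim.

The second claim is the case $B=D$. The third follows from $\sum_BW_B\le\sum_{i\ge0}e^{-i}Z_k(i+1)$. ∎

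**Lemma 3** (***Near ties***). For $\lambda\ge1$, $\ \mathbb EZ_{j,m}(\lambda)\le C\lambda^C2^{-m\nu}$.

*Proof.* Let $k=j-m+4$. If $m\le4$ or $\lambda u_j\ge u_k$, use $Z_{j,m}\le Z_j^2$ and Lemma 2.

Otherwise, the level-$k$ ancestors $B,B'$ of a pair in $\mathcal P_{j,m}$ have centers at sup-distance between $7r_k$ and $17r_k$. So $\psi_B$ equals $1$ on $B$ and $0$ on $B'$. Let $E$ be the event that $M_B,M_{B'}\ge M-\lambda u_j$. The number of $\lambda$-high pairs with these ancestors is at most $Z_j^B(\lambda)Z_j^{B'}(\lambda)\mathbf 1_E$.

By Lemma 1(ii), for a small constant $a\le1$ we can realize $f$ as $f'+\zeta\,au_k\psi_B$, where $\zeta$ is standard normal and independent of $f'$. Condition on $f'$. The two counts do not depend on $\zeta$, and $E$ confines $\zeta$ to an interval of length at most $C\lambda2^{-m\nu}$.

If $E$ holds at $\zeta_0$, then $W_BW_{B'}\ge e^{-4}$ whenever $|\zeta-\zeta_0|\le1$. The normal density at $\zeta_0$ is at most $C\,\mathbb P(|\zeta-\zeta_0|\le1)$. Therefore

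$$\mathbb P(E\mid f')\le C\lambda2^{-m\nu}\,\mathbb E[W_BW_{B'}\mid f'].$$

Each $B$ has boundedly many partners $B'$, and $W_B\le1$. It follows that

$$\mathbb EZ_{j,m}(\lambda)\le C\lambda2^{-m\nu}\sum_B\mathbb E[W_BZ_j^B(\lambda)^2],$$

and Lemma 2 completes the proof. ∎

We next show that a near tie, although rare, does not make the surface unusually irregular. For a level-$j$ cell $Q$, define

$$H_Q=\sup_{x\ne z\in9Q}\frac{|f(x)-f(z)|}{u_j(|x-z|/r_j)^{\nu/2}}\quad\text{if }\nu<1,\qquad H_Q=\frac{r_j}{u_j}\sup_{9Q}|\nabla f|\quad\text{if }\nu>1.$$

In both cases,

$$|f(x)-f(z)|\le CH_Qu_j(|x-z|/r_j)^{\theta/2}\qquad\text{for }x,z\in9Q.\tag{2}$$

Let $\Xi_j(\lambda)$ be the largest of the values $|\xi_Q|$, and $|\xi'_Q|$ when defined, over the $\lambda$-high level-$j$ cells.

**Lemma 4** (***Regularity at near ties***).

(i) For $\lambda\ge1$ and $a\ge0$, $\ \mathbb P(\Xi_j(\lambda)>a)\le C\lambda^Ce^{-ca^2}$.

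(ii) For $p\ge1$,
$$\sum_{(Q,Q')\in\mathcal P_{j,m}}\mathbb E\big[\mathbf 1\{(Q,Q')\text{ is 8-high}\}\,(H_Q+H_{Q'})^p\big]\le C_p2^{-m\nu}.$$

*Proof.* For each $P\in\mathcal P_{j,m}$, let $G_P=\langle h_P,X\rangle$ with $\|h_P\|\le1$ and $\|h_P\|_\infty\le\Gamma u_j$, where $\Gamma\ge1$. If $P$ is $\lambda$-high for $f+ah_P$, it is $(\lambda+2|a|\Gamma)$-high for $f$. Lemmas 1(i) and 3 therefore give

$$\sum_P\mathbb E\big[\mathbf 1\{P\text{ is }\lambda\text{-high}\}e^{aG_P}\big]\le Ce^{a^2/2}(\lambda+|a|\Gamma)^C2^{-m\nu}.\tag{3}$$

Statement (i) follows from the case $m=0$ and Chernoff's bound.

For (ii), it suffices by symmetry to treat $H_Q$. Consider the measure $2^{m\nu}\mathbf 1\{P\text{ is 8-high}\}\,d\mathbb P$ on pairs and sample points. Its total mass is at most $C$. By (3) with $a=\pm1$, the $L^p$ norm of $G_P$ under this measure is at most $C_p(1+\log\Gamma)$.

Split $X=\sum_{l\ge0}X^{(l)}$ into the frequency bands $|\omega|\le1$ and $2^{l-1}<|\omega|\le2^l$. Band $l$ has spectral mass at most $Cu_l^2$. Take $x,z\in9Q$ at fixed positions relative to $Q$, and put $e_l=\min\{1,2^l|x-z|\}$. The increment $X^{(l)}(x)-X^{(l)}(z)$ has standard deviation at most $Ce_lu_l$. Its covariance with any value of $X$ is at most $Ce_lu_l^2$ in modulus. After normalization we may therefore take $\Gamma=\max\{1,u_l/u_j\}$.

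For $\nu<1$, the $L^p$ norm of $X(x)-X(z)$ under the new measure is thus at most

$$C_p\sum_le_lu_l\big(1+(j-l)_+\big)\le C_p|x-z|^\nu .$$

The mean $\mu_0$ obeys the same bound. Kolmogorov's continuity criterion, applied with large $p$ to the rescaled cube, proves (ii).

For $\nu>1$, apply the same argument to $\nabla f$. This multiplies $e_l$ by $2^l$ and replaces $|x-z|^\nu$ by $|x-z|^{\nu-1}$. It bounds all moments of $(r_j/u_j)\operatorname{osc}_{9Q}\nabla f$. An 8-high cell contains a point $x$ with gap at most $8u_j$. Moving a distance $r_j$ from $x$ along the gradient shows that $|\nabla f(x)|\le8u_j/r_j+\operatorname{osc}_{9Q}\nabla f$. This proves (ii). ∎

## 3. MAB Problem with a Rough Reward Surface

In this section $\nu<1$, except that Lemmas 5 and 6 hold in both regimes. We first describe the algorithm and then show that its regret has the best possible order.

### 3.1 The cached elimination algorithm

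The difference between two nearby arms drifts more slowly than the difference between two distant arms. The algorithm therefore stores reward *differences*, and keeps each one for a time that depends on the distance between the arms.

Let $J$ be the least level with $u_J\le\sqrt\gamma$. For $1\le j\le J$ and $0\le m\le j$, set

$$w=2^{m\nu}+(1+m)\Lambda,\tag{4}$$

$$s=\frac{u_j}{w\sqrt\gamma},\qquad b=\big\lceil s^{1/(4d+4)}\big\rceil,\qquad n=\Big\lceil\frac{b\sigma^2}{u_j^2}\Big\rceil,\qquad \tau=\Big\lceil\frac1{\varepsilon bw^2}\Big\rceil.\tag{5}$$

We suppress the dependence of these quantities on $(j,m)$. Roughly, $s^2$ is the time for which a comparison stays valid, divided by the time needed to make it.

Rounds are grouped into consecutive pairs, called *duels*. In the duel $(x,z)$ the agent selects $x$, then $z$, and records the second reward minus the first.

For each pair in $\mathcal P_{j,m}$, cut both cells into $b^d$ equal subcubes. A *test* is a choice of one subcube in each cell. Points on common faces are assigned by a fixed rule, so two arms $(x,z)$ determine one test at each level. Every test has a cache with room for $n$ records, which is emptied after every block of $\tau$ duels. A test is *complete* when its cache is full.

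Before each duel, the algorithm sets $S_0=\mathcal X$. For $j=1,\dots,J$, it does the following.

1. It picks a pivot $x\in S_{j-1}$ by a fixed rule.
2. If the level-$j$ test of $(x,z)$ is incomplete for some $z\in S_{j-1}\setminus\{x\}$, it plays one such duel, stores the record in that test, and leaves the loop.
3. Otherwise, it lets $\hat d(z)$ be the cache average of the test of $(x,z)$, with $\hat d(x)=0$, and sets
$$S_j=\{z\in S_{j-1}:\hat d(z)\ge\max\nolimits_{S_{j-1}}\hat d-u_j\}.$$

If all $J$ levels are passed, it selects an arm of $S_J$ twice.

### 3.2 Regret analysis for a rough surface

The cost of refilling the caches depends on how many pairs become high at *some* time in a block. The next lemma shows that this number obeys the same bound as the number at a single time.

**Lemma 5** (***Near ties during a block***). Let $k=j-m$, and suppose that $w\ge1$ satisfies

$$r_k^\theta\le wu_j,\qquad \sum_{l=1}^k\frac{r_l^\theta}{u_l}\le\frac{Cw}{1+m}.\tag{6}$$

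If $\varepsilon\tau\le C/w^2$, the expected number of pairs in $\mathcal P_{j,m}$ that are 8-high for at least one of $f_t,\dots,f_{t+\tau}$ is at most $C2^{-m\nu}$.

*Proof.* Let $\delta=c_1/w$ for a small constant $c_1$. By cutting the time interval into boundedly many pieces, we may assume $\varepsilon\tau\le\delta^2$. Put $f=f_t$. By Lemma 1(iii), a pair that is 8-high for $f_{t+i}$ is 16-high for $f+V_i$.

Fix $P=(Q,Q')$, and let $B_0\supset\dots\supset B_k$ be the ancestors of $Q$ at levels $0,\dots,k$. Then $Q\cup Q'\subset3B_k$. Let $A_l$ be the variable of Lemma 1(iii) for the cube $5B_l$, and define

$$h=\sum_{l=1}^k\delta r_{l-1}^\theta A_{l-1}\,\psi_{B_l}.$$

This function is independent of $f$ and attains its maximum everywhere on $3B_k$.

Suppose $P$ is 16-high for some $f+V_i$. For an arm $x\in5B_{l-1}\setminus5B_l$, we have

$$f(x)\le\min\{M_Q,M_{Q'}\}+16u_j+\delta r_{l-1}^\theta A_{l-1},\qquad h(x)\le\max h-\delta r_{l-1}^\theta A_{l-1}.$$

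For an arm $x\in5B_k$, the first inequality holds with last term $\delta r_k^\theta A_k\le A_ku_j$. Hence $P$ is $(16+A_k)$-high for the single surface $f+h$.

We remove $h$ by Lemma 1(i), conditionally on $(V_i)$. If $k=0$, then $h=0$ and Lemma 3 suffices. Otherwise write $\delta r_{l-1}^\theta/u_l=\beta\pi_l$ with $\sum_l\pi_l=1$. By (6), $\beta\le Cc_1/(1+m)$. For a small constant $c_2$ and $\kappa=\beta^2/(4c_2)$, convexity gives

$$e^{\langle h,X\rangle}=e^{\beta\sum_l\pi_lA_{l-1}\xi_{B_l}}\le Y\sum_l\pi_le^{\kappa\xi_{B_l}^2},\qquad Y=\sum_l\pi_le^{c_2A_{l-1}^2}.$$

Lemma 1(iii) and the Cauchy–Schwarz inequality give

$$\mathbb E\big[Y\mathbf 1\{\lceil16+A_k\rceil=\lambda\}\big]\le Ce^{-c\lambda^2},$$

uniformly in $P$. Ancestors of a $\lambda$-high cell are $\lambda$-high. So the expectation in the lemma is at most

$$C\sum_{\lambda\ge16}e^{-c\lambda^2}\max_{l\le k}\mathbb E\big[Z_{j,m}(\lambda)e^{\kappa\Xi_l(\lambda)^2}\big].$$

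On $\{\kappa\Xi_l^2\le1\}$, the inner expectation is at most $C\lambda^C2^{-m\nu}$ by Lemma 3. On the complement, use $Z_{j,m}\le Z_j^2$, the Cauchy–Schwarz inequality and Lemmas 2 and 4(i). For small enough $c_1$, this gives

$$C\lambda^Ce^{-c/\kappa}\le C\lambda^Ce^{-c(1+m)^2}\le C\lambda^C2^{-m\nu}.$$

Summing over $\lambda$ completes the proof. ∎

For the lower bound, we limit how sensitive a decision can be to the current surface.

**Lemma 6** (***Stability of decisions***). Fix a policy and a time $t$. There is a version $\Pi_f$ of the law of $x_t$ given $f_t=f$ such that

$$\mathrm{TV}(\Pi_f,\Pi_{f+h})\le\big(\|h\|\,\|h\|_\infty/\sqrt\gamma\big)^{1/2}.$$

*Proof.* By reversibility, we can generate the past from $f_t=f$ through $X_{t-i}=\rho X_{t-i+1}+\sqrt\varepsilon g'_i$, with independent copies $g_i'$ of $g$. Running the policy on this path defines $\Pi_f$.

Now start from $f+h$ and subtract $\rho^ih/(\tau\sqrt\varepsilon)$ from $g'_i$ for $1\le i\le\tau$. By Pinsker's inequality, this changes the law of the path by at most $\|h\|/(2\sqrt{\varepsilon\tau})$ in total variation.

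The modified path differs from the path started at $f$ by $\rho^i(1-i/\tau)_+h$ at time $t-i$. Given these two paths, the laws of the agent's history have relative entropy at most $(\tau-1)\|h\|_\infty^2/(2\sigma^2)$. Hence

$$\mathrm{TV}(\Pi_f,\Pi_{f+h})\le\frac{\|h\|}{2\sqrt{\varepsilon\tau}}+\frac{\sqrt{\tau-1}\,\|h\|_\infty}{2\sigma}.$$

Take $\tau=\lceil\sigma\|h\|/(\sqrt\varepsilon\|h\|_\infty)\rceil$. ∎

**Theorem 7** (***Optimal regret for a rough surface***). Let $0<\nu<1$ and $d\ge1$. There are constants $c,C,\gamma_0>0$ such that the following hold whenever $\gamma\le\gamma_0$.

(i) For every policy and every $t\ge1$,
$$R_t\ge c\,\sigma_s\sqrt\varepsilon\,\log\min\{N,1/\gamma\}.$$

(ii) For the cached elimination algorithm and every $T\ge1/\varepsilon$,
$$\frac1T\sum_{t=1}^TR_t\le C\,\sigma_s\sqrt\varepsilon\,\log\min\{N,1/\gamma\}.$$

*Proof.* See Appendix A. ∎

**Remark 8** (***Origin of the rate and influence of the prior***). The following heuristic explains the theorem. The difference between two peaks at distance $r$ drifts with variance about $\varepsilon r^{2\nu}$ per round, so it can be tracked to accuracy $v=(\gamma r^{2\nu})^{1/4}$. A rival peak at this distance is within $v$ of the best with probability about $v/r^\nu$. The resulting regret is $v^2/r^\nu=\sqrt\gamma$, whatever the value of $r$. The logarithm counts the distance scales.

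The prior variance enters the rate only inside the logarithm. The prior mean and the spatial correlation scale affect only the constants. The algorithm uses neither of them, so wrong beliefs about them cannot harm it. □

## 4. MAB Problem with a Differentiable Reward Surface

In this section $1<\nu<2$, the arms fill the torus, and

$$\alpha=\frac{\nu}{4\nu-2}\in\Big(\frac13,\frac12\Big).$$

### 4.1 The retuned algorithm

The drift of a difference is now proportional to the distance between the arms. We let $J$ be the least level with $u_J\le\gamma^\alpha$, and replace (4) by

$$w=2^{m+j(\nu-1)}.\tag{7}$$

The rest of Section 3.1 is unchanged.

### 4.2 Regret analysis for a differentiable surface

**Theorem 9** (***Regret for a differentiable surface***). Let $1<\nu<2$. There are constants $c,C,\gamma_0>0$ such that the following hold whenever $\gamma\le\gamma_0$.

(i) For every policy and every $t\ge1$,
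$$R_t\ge c\,\sigma_0\times\begin{cases}\gamma^{\alpha},&d\ge3,\\ (\gamma/L)^{\alpha},&d=2,\\ \gamma^{\nu/(3\nu-1)},&d=1.\end{cases}$$

(ii) For the retuned algorithm and every $T\ge1/\varepsilon$,
$$\frac1T\sum_{t=1}^TR_t\le C\sigma_0\gamma^\alpha.$$

*Proof.* See Appendix B. ∎

**Remark 10** (***Smoothness hurts***). Every exponent in Theorem 9(i) is below $1/2$. In every dimension, these surfaces are therefore polynomially harder to track than rough ones.

The proofs suggest the reason. The maximizer of a rough surface stays among a few sharp peaks for a long time, so past samples remain useful. On a differentiable surface, a small tilt moves the maximizer into terrain that has hardly been sampled. □

## 5. Conclusions and Future Directions

We determined the optimal regret of the spatially-embedded MAB problem with slowly changing rewards. The bounds match up to constants for all $\nu<1$, including the exponential kernel, and for $1<\nu<2$ in dimension at least three. They match up to a logarithmic factor for $1<\nu<2$ in the plane.

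Several questions remain. For $1<\nu<2$ in dimension one, the exponents in Theorem 9 differ. We have not treated $\nu=1$, and our constants are not explicit. It would also be useful to adapt to unknown $\varepsilon$, and to learn whether a credible limit rule based on reward differences attains the rate in Theorem 7.

## Appendix A. Proof of Theorem 7

Note that $\Lambda$ and $\log\min\{N,1/\gamma\}$ agree up to constant factors.

### A.1 Lower bound

Fix $t$ and write $f=f_t$. Fix a level $k$ with $4\le k\le K$ and $u_k\ge\sqrt\gamma$, and put

$$v=v_k=c_0(\sqrt\gamma\,u_k)^{1/2}.$$

For a small constant $c_0$ we have $v\le u_k/8$. Moreover, Lemma 6 gives total variation at most $1/2$ for the shift $4v\psi_B$, for every level-$k$ cell $B$. We will show that

$$\mathbb P(\Delta_t(x_t)\ge v)\ge c\,v/u_k.\tag{8}$$

**Step 1: near ties occur often enough.** For constants $1\le C_0\le C_1$, let $\mathcal S_B$ be the event

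$$M_B=M,\qquad \operatorname{osc}_{9B}f\le C_0u_k,\qquad |\xi_B|,|\xi'_B|\le C_0,\qquad Z_k(4C_0+3)\le C_1.$$

Choose $C_0$ large and then $C_1$ large. By Lemma 2 and Lemma 4 with $m=0$, we have $\sum_B\mathbb P(\mathcal S_B)\ge1/2$.

Let $\mathcal E_B$ be the set of surfaces satisfying

$$v\le M_{3B}-M_{D\setminus5B}\le2v,\qquad M_{5B\setminus3B}\le M_{D\setminus5B},\qquad Z_k(1)\le C_1,\qquad |\xi_B|\le C_1.$$

For $a\in[-1,C_0]$, set $h_a=(C_0+1)u_k\varphi_B+au_k\psi_B$. If $f\in\mathcal S_B$, then $f-h_a$ has the following properties, where $M$ is the maximum of $f$.

- Its maximum over the arms in $3B$ is $M-au_k$.
- Its supremum over the arms outside $5B$ does not depend on $a$. It lies in $[M-C_0u_k,M]$, because $9B\setminus7B$ contains an arm.
- On the arms in $5B\setminus3B$ it is at most $M-C_0u_k$.
- It satisfies the last two conditions of $\mathcal E_B$, provided $C_1$ is large enough.

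Thus $f-h_a\in\mathcal E_B$ for all $a$ in a subinterval of $[-1,C_0]$ of length $v/u_k$.

On $\mathcal S_B$, the quantity $\langle h_a,X\rangle-\|h_a\|^2/2$ is bounded below. Lemma 1(i) gives

$$\mathbb P(\mathcal E_B)\ge c\,\mathbb P\big(\mathcal S_B\cap\{f-h_a\in\mathcal E_B\}\big).$$

Integrating over $a$ and summing over $B$, we obtain

$$\sum_B\mathbb P(\mathcal E_B)\ge c\,v/u_k.\tag{9}$$

**Step 2: no policy resolves them.** Let $\operatorname{err}(f)$ be the $\Pi_f$-probability of selecting an arm whose gap under $f$ is at least $v$.

If $f\in\mathcal E_B$, every arm outside $3B$ has gap at least $v$ under $f$. Every arm inside $3B$ has gap at least $v$ under $f-4v\psi_B$. Lemma 6 therefore gives

$$\operatorname{err}(f)+\operatorname{err}(f-4v\psi_B)\ge1/2.$$

Let $\mathcal E_B'=\mathcal E_B-4v\psi_B$. The variable $\xi_B$ is bounded on $\mathcal E_B'$, so Lemma 1(i) yields

$$\mathbb P(\mathcal E_B)\le C\,\mathbb E\big[\operatorname{err}(f)(\mathbf 1_{\mathcal E_B}+\mathbf 1_{\mathcal E'_B})\big].$$

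If $f\in\mathcal E_B\cup\mathcal E'_B$, then $Z_k(1/2)\le C_1$ and $3B$ meets a $1/2$-high cell. Hence each $f$ belongs to boundedly many of these sets. Summing over $B$ and using (9) proves (8).

**Step 3: summing over scales.** The sequence $v_k$ is geometric, and at least $c\Lambda$ levels $k$ are admissible. Therefore

$$R_t\ge\sum_k(v_k-v_{k+1})\,\mathbb P(\Delta_t(x_t)\ge v_k)\ge c\sum_k\frac{v_k^2}{u_k}\ge c\sqrt\gamma\,\Lambda .$$

This proves (i).

### A.2 Upper bound

Distinct grid arms are at sup-distance at least $2^{-K}$. So only classes $(j,m)$ with $j-m\le K+1$ are ever used, and we restrict attention to these. Steps 1–4 use only (5), (6) and the following facts:

$$J\le CL,\qquad s\ge\frac c{L\sqrt\gamma}\ \text{ if }j=1,\qquad u_j\ge cL\sqrt\gamma\ \text{ if }s\ge1.\tag{10}$$

For the tuning (4), condition (6) holds because $j-m\le C\Lambda$. The first two facts in (10) are immediate.

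For the third, $s\ge1$ implies both $u_j\ge\Lambda\sqrt\gamma$ and $u_j^2\ge u_{j-m}\sqrt\gamma$. The first inequality suffices if $K\ge L/8$. If $K<L/8$, the second gives $u_j\ge c\gamma^{5/16}$, which also suffices.

When $s\ge1$, we have $1/(\varepsilon bw^2)=s^2\sigma^2/(bu_j^2)\ge1/2$. Hence (5) gives

$$\varepsilon\tau\le\frac{C}{bw^2},\qquad \frac{b^{2d}n}{\tau}\le\frac{2b^{2d+2}}{s^2}\le Cs^{-3/2}.\tag{11}$$

Put $q_{j,m}=2^{-m\nu}\min\{1,s^{-3/2}\}$.

We may generate the noise in advance. For each test and each of its blocks, take a list of $n$ independent $\mathcal N(0,2\sigma^2)$ variables, independent of the surfaces. The entries are used in order as the noise of the stored records.

**Step 1: reliable pairs.** Consider the duel that starts at time $t$. Call $P\in\mathcal P_{j,m}$ *relevant* if it is 8-high for $f_t$, or if $j=1$. Call it *reliable* if $s\ge1$ and the following hold.

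(a) For every test of $P$, the current noise list has average at most $u_j/8$ in modulus.

(b) For $t-2\tau\le t'<t$, we have $\sup_D|f_{t'+1}-f_{t'}|\le u_j/8$.

(c) If $t-2\tau\le t'\le t$, and $(x,z)$ and $(x',z')$ belong to the same test of $P$, then
$$|f_{t'}(z')-f_{t'}(x')-f_t(z)+f_t(x)|\le u_j/4 .$$

A complete test of a reliable pair estimates $f_t(z)-f_t(x)$ with error at most $u_j/2$. We claim that

$$\mathbb P(\text{some pair in }\mathcal P_{j,m}\text{ is relevant and unreliable})\le Cq_{j,m}+C\gamma^2.\tag{12}$$

For $s<1$ we have $j\ge2$ by (10), and the claim is Lemma 3. Now let $s\ge1$.

Condition (a) is independent of the surfaces. It fails with probability at most $2b^{2d}e^{-cb}\le Cs^{-2}$. By Lemma 3, it contributes at most $C2^{-m\nu}s^{-2}$.

By Gaussian concentration and (10), condition (b) fails with probability at most

$$C\varepsilon^{-1}e^{-cu_j^2/\varepsilon}\le C\sigma^2e^{L-c\sigma^2L^2}\le C\gamma^2.$$

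This event is the same for all pairs in the class.

For (c), write $f_{t-i}-f_t=-(1-\rho^i)f_t+\rho^iV_i$. Apply Lemma 1(iii) with $\delta=C/(w\sqrt b)$ to a cube of side $3r_{j-m}$ containing $P=(Q,Q')$. By (2), (6) and (11), for an 8-high pair the left side of (c) is at most

$$Cu_jb^{-\theta/2}(1+H_Q+H_{Q'}+A),$$

where $A$ is sub-Gaussian and independent of $f_t$. Lemmas 3 and 4(ii), with Markov's inequality, bound the contribution by $C_p2^{-m\nu}b^{-p\theta/2}$. For large $p$ this is at most $C2^{-m\nu}s^{-2}$.

At level $1$ there are boundedly many pairs. The same argument applies with the ordinary moments of $H_Q$ and $\operatorname{osc}_Df_t$. This proves (12).

**Step 2: regret of one duel.** Let $j_1$ be the level at which the loop stops, with $j_1=J+1$ if it does not stop. Let $j_0$ be the first level with a relevant unreliable pair, with $j_0=\infty$ if there is none.

We claim that for $1\le j<\min\{j_0,j_1\}$, the set $S_j$ contains every maximizer of $f_t$ and contains only arms with gap at most $2u_j$. We argue by induction on $j$. Since $2u_{j-1}\le8u_j$, every pair used at level $j$ is relevant, and hence reliable. All estimates at that level have error at most $u_j/2$, and the elimination rule gives the claim.

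Let $j=\min\{j_0,j_1\}$. Both selected arms lie in $S_{j-1}$. Their gaps under $f_t$ are therefore at most $8u_j$ if $j\ge2$, and at most $\operatorname{osc}_Df_t$ if $j=1$. The second arm is selected at time $t+1$, which adds expected regret at most

$$2\,\mathbb E\sup_D|f_{t+1}-f_t|\le C\sqrt\gamma.$$

**Step 3: frequency of tests.** If $j_1<j_0$ and $j_1\le J$, the duel is stored in a test of a relevant pair with $s\ge1$. In one block, each pair receives at most $b^{2d}n$ duels.

By Lemma 5 and (11), the expected number of pairs in $\mathcal P_{j,m}$ that are relevant at some time in the block is at most $C2^{-m\nu}$. For $j=1$ this bound is trivial. Since $T\ge1/\varepsilon$, there are at most $CT/\tau$ blocks. By (11), the expected fraction of such duels in class $(j,m)$ is at most $Cq_{j,m}$.

**Step 4: summation.** By (10), (12) and Step 3, the event $\min\{j_0,j_1\}=1$ has time-averaged probability at most $C(L\sqrt\gamma)^{3/2}$. Hölder's inequality with the sixth moment of $\operatorname{osc}_Df_t$ bounds its contribution by $C(L\sqrt\gamma)^{5/4}\le C\sqrt\gamma$. Adding the other levels gives

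$$\frac1T\sum_{t=1}^TR_t\le C\sum_{j,m}u_jq_{j,m}+Cu_J+C\sqrt\gamma.\tag{13}$$

**Step 5: the rough tuning.** With (4),

$$u_jq_{j,m}=\sqrt\gamma\,\big(1+(1+m)2^{-m\nu}\Lambda\big)\min\{s,s^{-1/2}\}.$$

Along a line with $j-m$ fixed, or with $m$ fixed, $s$ decreases by a factor of at least $2^\nu$ at each step. The sum of $\min\{s,s^{-1/2}\}$ along any such line is therefore bounded.

Sum the first term in the bracket along the lines with $j-m$ fixed, of which there are at most $C\Lambda$. Sum the second along the lines with $m$ fixed. Both totals are at most $C\sqrt\gamma\,\Lambda$. Since $u_J\le\sqrt\gamma$, inequality (13) proves (ii). ∎

## Appendix B. Proof of Theorem 9

### B.1 Lower bound

Define $I(y)=\int_0^1\min\{1,y^dv^{-d/2}\}\,dv$. For small $y$, it is of order $y$ if $d=1$, of order $y^2\log(1/y)$ if $d=2$, and of order $y^2$ if $d\ge3$.

Let $j\ge4$ be the least level with

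$$u_j^2\,I(u_j/r_j)\le\gamma,$$

and write $u=u_j$ and $r=r_j$. By minimality, $u$ is at least a constant times the rate stated in (i). It suffices to prove $\mathbb P(\Delta_t(x_t)\ge u)\ge c$, so assume that this probability is below $1/4$.

Let $Q$ be the level-$j$ cell of $x_t$. By Lemma 4(ii) with $m=0$, there is a constant $C_0$ such that the event

$$\mathcal G=\{|\nabla f_t|\le C_0u/r\text{ on }9Q\}$$

has probability at least $1/2$.

**Step 1: the selected neighborhood is rarely well sampled.** Consider the discounted number of earlier visits,

$$Y=\sum_{i=1}^{t-1}\rho^{2i}\,\mathbf 1\{x_{t-i}\in5Q\}.$$

Given all surfaces and selections up to time $t-i$, the vector $\nabla f_t(x_{t-i})$ is Gaussian. Its covariance is at least $c(1-\rho^{2i})$ times the identity. Therefore

$$\begin{aligned}\mathbb E[Y\mathbf 1_{\mathcal G}]&\le\sum_i\rho^{2i}\,\mathbb P\big(|\nabla f_t(x_{t-i})|\le C_0u/r\big)\\&\le C\sum_{i\ge1}\rho^{2i}\min\Big\{1,\frac{(u/r)^d}{(1-\rho^{2i})^{d/2}}\Big\}\le\frac{C\,I(u/r)}{\varepsilon}\le\frac{C\sigma^2}{u^2}.\end{aligned}$$

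The comparison with the integral uses the points $v=1-\rho^{2i}$, whose spacings are $\varepsilon\rho^{2i-2}$. By Markov's inequality, for a large constant $C_1$,

$$\mathbb P\big(\mathcal G\cap\{Y\le C_1\sigma^2/u^2\}\big)\ge1/4.\tag{14}$$

**Step 2: a poorly sampled neighborhood may contain a better arm.** Let $\mathcal H$ be the history before time $t$, including the policy's randomness. It determines $x_t$, $Q$ and $Y$. Choose $z\in9Q\setminus5Q$ as a function of $Q$, and set $G=f_t(z)-f_t(x_t)$.

Given $\mathcal H$, the path of surfaces is Gaussian, with the covariance it would have if the selected arms had been fixed in advance. The squared posterior Cameron–Martin norm of a path $\eta$ equals its squared prior norm plus $\sigma^{-2}\sum_{t'<t}\eta_{t'}(x_{t'})^2$.

Take $\eta_{t-i}=\rho^iu\psi_Q$ for $i\ge0$. Its prior norm is $\|u\psi_Q\|\le C$, so its squared posterior norm is at most $C+u^2Y/\sigma^2$. Adding $\eta$ changes $G$ by $-u$. By the Cauchy–Schwarz inequality,

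$$\operatorname{Var}(G\mid\mathcal H)\ge\frac{u^2}{C+u^2Y/\sigma^2}.$$

On $\mathcal G$ we have $G\ge-Cu$. By (14), with probability at least $1/8$ the history satisfies both

$$\operatorname{Var}(G\mid\mathcal H)\ge cu^2\qquad\text{and}\qquad\mathbb P(G\ge-Cu\mid\mathcal H)\ge1/8.$$

For a Gaussian variable, these two inequalities imply $\mathbb P(G\ge u\mid\mathcal H)\ge c$. Since $\Delta_t(x_t)\ge G$, this proves (i).

### B.2 Upper bound

With the tuning (7) and $k=j-m$, we have $r_k=wu_j$ and

$$\sum_{l=1}^k\frac{r_l}{u_l}\le C2^{k(\nu-1)}=Cw2^{-m\nu}.$$

Thus (6) holds. The facts (10) also hold, because $w$ is bounded at level $1$ and $u_j\ge c\gamma^\alpha$ with $\alpha<1/2$. Hence (13) applies.

Since $\min\{1,s^{-3/2}\}\le s^{-1}$,

$$\sum_{j,m}u_jq_{j,m}\le\sqrt\gamma\sum_{j\le J}\sum_{m\le j}2^{(j-m)(\nu-1)}\le C\sqrt\gamma\,2^{J(\nu-1)}\le C\gamma^\alpha .$$

Together with $u_J\le\gamma^\alpha$, this proves (ii). ∎
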